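# Coincident Peak Shaving over Many Periods: Tight Worst-Case Bounds under Quadratic Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coincident peak charge bills each customer for its demand at the time of the system peak. For two periods and quadratic shifting penalties, Chen, Sethuraman and Xu reported that strategic customers shave the peak as well as a central operator. We determine how much of this guarantee survives over $T$ periods, assuming complete information, simultaneous decisions, convex feasible sets and convex quadratic penalties. Over all numbers of customers, the worst-case ratio of the expected equilibrium peak to the centralized peak is $\Theta(T^{3/4})$. The upper bound covers every mixed Nash equilibrium. The lower bound comes from a game, with restricted shifting directions, in which equilibria exist and all of them are this bad. Our bounds are also tight, up to absolute constants, in the number of customers and the height of the baseline peak. In particular, the charge can multiply the peak of a flat system load by $\Theta(\sqrt T)$ and no more. Among pure equilibria the worst ratio is $\Theta(T^{2/3})$, and we compute it exactly for fully flexible customers whose penalties separate across periods.

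## I. Introduction

Transmission lines and substations are sized for the largest demand they must carry. Many system operators therefore recover their cost through a coincident peak (CP) charge, under which a customer pays for what it consumes when total demand is highest. The charge is meant to move consumption away from that period.

The billed period is itself an outcome of the customers' decisions. A customer can lower its bill by consuming less at the peak, or by moving the peak to a period in which it consumes little. The second response need not help the system.

Chen, Sethuraman and Xu [2025] model this interaction as a two-period game with quadratic shifting penalties. Their Theorem 4 states that the *peak shaving ratio*, the equilibrium peak divided by the centralized peak, equals one. They conclude that strategic behavior wastes shifting effort but does not weaken peak reduction, and they leave longer horizons and other penalties open. Since a single day contains 96 quarter-hour metering intervals, we ask: *How large can the peak shaving ratio be over $T$ periods, and can a good choice of equilibrium keep it small?*

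### A. Summary of main contributions and implications

We keep the CP charge, the tie-breaking rule, the complete information and the centralized benchmark of the two-period model. Each of $N$ agents now chooses a demand profile from a convex set and pays a convex quadratic penalty for leaving its baseline.

Let $n=\min\{N,\sqrt T\}$ with $N\ge2$, and consider games whose baseline peak is at most $\beta\in[1,T]$ times the centralized peak. Our main result (Theorems 2 and 3) is that the worst-case peak shaving ratio is
$$\Theta\big(n+\sqrt{n\beta}\big).$$
This holds whether each game is judged by its best or its worst Nash equilibrium (NE). The table lists special cases and companion results for an unrestricted number of agents.

| Games | Equilibria | Worst ratio | Lower bound holds for |
|---|---|---|---|
| Quadratic | mixed | $\Theta(T^{3/4})$ | every NE |
| Quadratic | pure | $\Theta(T^{2/3})$ | some NE |
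| Quadratic, flat baseline system demand | mixed | $\Theta(\sqrt T)$ | the unique NE |
| Separable quadratic, fully flexible | pure | $\max_{k\in\mathbb N}\min\{k,T/k\}$ | some NE |
| Penalty linear in energy moved | mixed | $\Theta(T)$ | the unique NE |

These worst-case results have three implications for tariff design.

- The two-period guarantee does not carry over to longer horizons without further assumptions. With three periods and two agents, the charge can raise the peak by 50%.
- Steering agents toward a preferred NE cannot improve the order of the guarantee.
- A ratio well above $\sqrt T$ requires a tall baseline peak. Adding agents beyond $\sqrt T$ does not change the order of the worst case.

### B. Related work

We draw on three lines of work: (i) CP pricing games, (ii) inefficiency of equilibria, and (iii) discontinuous games.

**CP pricing games.** Baldick [2018] studies the incentives created by CP charges. The closest work to ours is Chen et al. [2025]. Shah and Marden [2025] allow $T$ periods, with fully flexible users who face common energy prices and no shifting penalty. When the inflexible load is known, their approximate pure equilibria attain the smallest feasible peak in the limit, and their bad examples rely on forecast uncertainty. Zhang et al. [2026] also omit shifting penalties, and observe in simulations that best-response dynamics can raise the peak. Our lower bounds need neither uncertain loads nor out-of-equilibrium play. We know of no earlier lower bound on the complete-information peak shaving ratio that grows with $T$.

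**Inefficiency of equilibria.** Comparing the expected maximum load at a mixed NE with the optimum goes back to Koutsoupias and Papadimitriou [1999]. Our upper bound starts from the standard deviation to an optimal strategy [Roughgarden, 2015]. It treats large and small demands separately, as in stochastic load balancing [Kleinberg et al., 2000], and uses concentration of self-bounding functions [Boucheron et al., 2013].

**Discontinuous games.** Our uniqueness proof adapts the endpoint-of-support argument used for price competition and all-pay auctions [Baye et al., 1996]. For existence we use Reny [1999], as Chen et al. do for pure strategies.

## II. Model and Preliminaries

In this section, we define the game and its benchmark. There are $N$ agents and $T\ge2$ periods. Agent $i$ has a baseline demand $X_i\in\mathbb R_+^T$, and total demand is positive. The agent chooses a profile $d_i$ from a compact convex set
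$$\mathcal D_i\subseteq\Big\{d\in\mathbb R_+^T:\ \sum_t d_t=\sum_t X_{i,t}\Big\},\qquad X_i\in\mathcal D_i.$$
It is *fully flexible* if the inclusion is an equality, and *inflexible* if $\mathcal D_i=\{X_i\}$.

The system demand is $S=\sum_i d_i$, and its peak is $H=\max_t S_t$. The CP period $\tau$ is the earliest period attaining $H$. With the CP price normalized to one, agent $i$ minimizes its bill plus its penalty,
$$J_i=d_{i,\tau}+c_i(d_i),$$
where $c_i\ge0$ is continuous and $c_i(X_i)=0$.

**Definition 1.** *Quadratic games.* A game is *quadratic* if $c_i(d)=(d-X_i)^{\top}A_i(d-X_i)$ with each $A_i$ symmetric positive semidefinite. It is *separable* if, in addition, each $A_i$ is diagonal with positive diagonal entries.

For $T=2$, a shift $(x,-x)$ costs $\alpha_ix^2$ for some $\alpha_i\ge0$, as in Chen et al. Our examples describe $d_i$ by an injective affine function of one or two parameters. A positive semidefinite form in the parameters' displacement from baseline is then a quadratic penalty.

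**Definition 2.** *Nash equilibrium.* An NE is a profile of independent random strategies in which no agent can lower its expected cost by deviating. It is *pure* if no agent randomizes.

**Remark 1.** Mixed strategies matter even for two periods, because the pure profile that Chen et al. propose for their non-concave case need not be an NE. In their second numerical example it gives demands $(6,7)$ and $(5,4)$. The second agent lowers its cost from $5.5$ to $4.705$ by moving to $(4.9,4.1)$. None of our proofs relies on their equilibrium characterization.

The centralized model minimizes $H+\sum_i c_i(d_i)$. We mark its solutions with a star.

**Proposition 1.** *Centralized peak shaving.* In a quadratic game, a profile $d^*$ with peak $H^*$ is optimal if and only if there is a probability vector $\lambda$ such that $\lambda\cdot S^*=H^*$ and each $d_i^*$ minimizes $\lambda\cdot d+c_i(d)$ over $\mathcal D_i$. All optimal profiles have the same peak.

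*Proof.* Write $H=\max_\lambda\lambda\cdot S$ and apply the minimax theorem. The stated conditions say that $(d^*,\lambda)$ is a saddle point. If $d$ and $d'$ are both optimal, each convex term of the objective is affine between them. Hence $A_i(d_i-d_i')=0$, so the penalties agree and the peaks agree. ∎

**Definition 3.** *Peak shaving ratio.* Let $H_0$ be the baseline system peak. For a given NE, set
$$R=\frac{\mathbb E[H]}{H^*},\qquad \beta=\frac{H_0}{H^*}.$$
We also write
$$n=\min\{N,\sqrt T\},\qquad \rho(N,T)=\max_{k\in\{1,\dots,N\}}\min\{k,T/k\}.$$

Total demand is at most $TH^*$, so $R\le T$ and $1\le\beta\le T$. Rescaling demands and costs together changes neither quantity.

## III. Peak Shaving at a Unique Equilibrium

We first give games in which each agent makes one scalar decision and the equilibrium is explicit.

**Theorem 1.** *Large peaks at a unique NE.* Each of the following games exists and has exactly one NE, which is pure.

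1. For $N\ge2$, $T\ge3$ and $1\le r<\rho(N,T)$: a quadratic game with at most $N$ agents, flat baseline system demand, and $R=r$.
2. For $2\le\beta\le T/2$: a two-agent quadratic game with baseline ratio $\beta$ and $R=1+\sqrt{\beta-1}$.
3. For $T\ge4$: a two-agent game with penalties proportional to the energy moved, a unique centralized solution, and $R=T/2$.

*Sketch of the proof.* Each of $k$ agents can have a spike in its own period or spread demand evenly over all $k$ of these periods. The agent with the largest spike attracts the CP period and gains by spreading further. In equilibrium all agents are flat on the $k$ periods, and their demands add up there. Appendix A gives the full proof. ∎

In part 1 the peak would be optimal without any charge, so the charge itself creates the excess. Part 3 shows that nothing better than $O(T)$ holds for general convex penalties. The next section shows that quadratic penalties do allow a better guarantee.

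## IV. The Worst-Case Peak Shaving Ratio

### A. Upper bound

**Theorem 2.** *Guarantee for every NE.* For arbitrary penalties, every NE satisfies $\mathbb E[H]\le6nH_0$. In a quadratic game, every NE satisfies
$$R\le 6n+\sqrt{12\,n\beta}\le 10\,T^{3/4}.$$

*Sketch of the proof.* Let each agent deviate alone to its centralized profile. If the peak is high, few periods can become the CP period after such a deviation, so the deviators' bills have a small sum. If the peak is low with appreciable probability, independence limits both the number of large demands and the total of the small ones. Combining these facts bounds the agents' total squared distance from the optimum, counted over large demands, by $O(n)$. The Cauchy–Schwarz inequality turns this into a bound on the peak. Appendix B gives the full proof. ∎

### B. Matching lower bound

**Theorem 3.** *Games in which every NE is bad.* There is an absolute constant $c_0>0$ with the following property. For all $N\ge2$, $T\ge2$ and $\beta_0\in[1,T]$, some quadratic game with at most $N$ agents, $T$ periods and $\beta\le\beta_0$ has an NE, and each of its NEs satisfies
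$$R\ge c_0\big(n+\sqrt{n\beta_0}\big).$$
In particular, $N\ge\sqrt T$ and $\beta_0=T$ give $R\ge c_0T^{3/4}$.

*Sketch of the proof.* A group of $k$ small agents competes as in Theorem 1 and builds a plateau of height about $k$. While the plateau sets the peak, demand in another period $\mathrm a$ goes unbilled, so they keep demand there too.

One large agent consumes $y$ in period $\mathrm a$ and $(1+\epsilon)y$ in a period $\mathrm b$. The small agents' demand keeps $\mathrm a$ above $\mathrm b$ until $y$ is of order $k/\epsilon$. Being billed for the smaller of its two demands makes such a high level worthwhile for the large agent.

If the large agent were almost always high, the small agents would leave $\mathrm a$. If it were almost always below the plateau, they would fill $\mathrm a$ and leave it no room. It must therefore be high with constant probability. Taking $k\approx\sqrt T$ and $\epsilon\approx T^{-1/4}$ gives the exponent $3/4$. Appendix C gives the full proof. ∎

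In this extreme case the baseline peak is of order $T$ times the centralized peak. The charge removes most of it, but the expected peak that remains is of order $T^{3/4}$ times what a central operator would need.

## V. Pure-Strategy Equilibria

Chen et al. consider only pure strategies. That restriction lowers the exponent, but the ratio remains unbounded.

**Theorem 4.** *Worst pure NE.*

1. In a quadratic game, every pure NE has $R\le4T^{2/3}$. For $T\ge640$ and $k=\lfloor(T/10)^{1/3}\rfloor$, some quadratic game with $k$ agents has a pure NE with $R=k^2$.
2. Over separable games with at most $N$ agents, all fully flexible, the supremum of $R$ over pure NEs is exactly $\rho(N,T)$.

*Sketch of the proof.* For part 1, a deterministic peak leaves only $O(T/R)$ periods that a deviation can turn into the CP period, which sharpens Theorem 2. For part 2, every agent is flat across the $k$ periods that attain the peak. Its level there cannot exceed its largest centralized demand in those periods, so $R\le k$. Conservation of demand gives $R\le T/k$. Appendix D contains the details and the matching examples. ∎

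Since $\rho(N,2)=1$, part 2 agrees with the two-period ratio of Chen et al. wherever a pure NE exists. For $N\ge2$, the value is already $3/2$ at three periods. Part 1 implies that, for large $T$, the games with ratio $c_0T^{3/4}$ in Theorem 3 have no pure NE.

## VI. Numerical Example

We evaluate three of the games from Appendix A in closed form.

(1) *Three periods.* The baselines are $(4,0,2)$ and $(0,4,2)$. The agents may add $z_1(-1,3,-2)$ and $z_2(3,-1,-2)$, respectively, with $z_i\in[0,1]$ and penalty $z_i^2/2$. At the unique NE both consume $(3,3,0)$. System demand changes from $(4,4,4)$ to $(6,6,0)$.

(2) *One day of quarter-hours.* Take $T=96$, $k=10$ and $\theta=0.96$ in the first construction. The baseline system demand is flat. At the unique NE all demand falls in ten intervals, and the peak is multiplied by $9.6$.

(3) *Two agents.* Take $T=20$ and $\beta=10$ in the second construction. The baseline peak is $10$, the equilibrium peak is $4$, and the centralized peak is $1$.

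## VII. Discussion and Conclusion

For quadratic CP shaving games, the best general guarantee on the peak shaving ratio has order $T^{3/4}$, whichever NE is played. Restricting attention to pure NEs gives $T^{2/3}$, and adding separability and full flexibility gives about $\sqrt T$.

These results have several limitations. They are worst-case statements and do not estimate losses in an existing market. The constant in Theorem 3 comes from a limiting argument and is not explicit. Theorems 1, 3 and 4(1) use agents who can shift only in certain directions, and we do not determine the worst mixed NE for separable, fully flexible agents. Finally, Theorem 2 uses independent randomization, so correlated signals and sequential decisions need a separate analysis.

## Appendix A. Proof of Theorem 1

*Overview of the proof:* We solve one family of games and then choose its parameters in three ways.

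Let $2\le k<T$, $\theta\ge1/k$ and $\bar z\ge1$. Agent $i\in\{1,\dots,k\}$ has total demand $T/k$ and chooses $z_i\in[0,\bar z]$ at a penalty $c(z_i)$. Its demand on the first $k$ periods is
$$(1-z_i)e_i+\theta z_i\mathbf 1,$$
where $e_i$ is a unit vector and $\mathbf 1$ is the all-ones vector in $\mathbb R^k$. The remainder is spread evenly over the later periods. Our parameter choices will make all demands nonnegative.

Each agent places $1+(k\theta-1)z_i\ge1$ in the first $k$ periods. System demand therefore averages at least one there and is at most one afterward, so $\tau\le k$. Since $S_i=1-z_i+\theta\sum_jz_j$ for $i\le k$, the CP period is the first index minimizing $z_i$. Agent $i$'s cost is $\phi(z_i)$ if $\tau=i$ and $\psi(z_i)$ otherwise, where
$$\phi(z)=1+(\theta-1)z+c(z),\qquad \psi(z)=\theta z+c(z).$$

**Lemma 1.** *Uniqueness.* Suppose $\phi(z)>\phi(1)$ for $z<1$ and $\psi(z)>\psi(1)$ for $z>1$. Then $z_1=\dots=z_k=1$ is the only NE, and its peak is $k\theta$.

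*Proof.* Playing $1$ costs $\phi(1)=\psi(1)$ whatever the others do. If the others play $1$, a downward deviation costs $\phi$ and an upward deviation costs $\psi$. So this profile is an NE.

Take any NE, and suppose the least point $s$ of the agents' supports is below $1$. If some agent has an atom at $s$, the first such agent $i$ has $\tau=i$ almost surely when it plays $s$. It then pays $\phi(s)>\phi(1)$, a contradiction. If no agent has an atom at $s$, some agent $i$ has best responses decreasing to $s$. Along them $\Pr(\tau=i)\to1$, so its cost tends to $\phi(s)>\phi(1)$, again a contradiction.

Now suppose the greatest point $s$ of the supports exceeds $1$. If there is an atom at $s$, the last agent $i$ with such an atom has $\tau\ne i$ almost surely when it plays $s$. Otherwise some agent $i$ has best responses increasing to $s$, along which $\Pr(\tau=i)\to0$. Either way its equilibrium cost is $\psi(s)>\psi(1)$, a contradiction. ∎

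*Proof of Theorem 1.* (1) Choose $k$ attaining $\rho(N,T)$. Since $\rho(N,T)>1$, we have $2\le k<T$. Set $\theta=r/k$. We use only that $\theta<1$ and $1\le k\theta\le T/k$. Take $\bar z=1$, baseline $z=0$, and $c(z)=(1-\theta)z^2/2$. All demands are nonnegative. Baseline system demand is identically one, so $H^*=1$. Since $\phi'(z)=-(1-\theta)(1-z)$, Lemma 1 gives $R=k\theta=r$.

(2) Take $k=2$, $\bar z=\sqrt{\beta-1}$, $\theta=(1+\bar z)/2$, baseline $z=\bar z$, and $c(z)=(z-\bar z)^2/4$. Demands are nonnegative because $\theta\ge1$ and $1+\bar z^2\le T/2$. The baseline peak is $1+\bar z^2=\beta$. Using $H\ge(S_1+S_2)/2$,
$$H+\sum_ic(z_i)\ge1+\sum_i\Big(\frac{\bar zz_i}{2}+\frac{(z_i-\bar z)^2}{4}\Big)=1+\sum_i\frac{z_i^2+\bar z^2}{4},$$
with equality at $z=0$. Thus $H^*=1$. Since $\phi'(z)=(z-1)/2$ and $\psi'(z)=(z+1)/2$, Lemma 1 gives $R=1+\sqrt{\beta-1}$.

(3) Take $k=2$, $\theta=T/4$, $\bar z=1$, baseline $z=1$, and $c(z)=(\theta-\frac34)(1-z)$. Demands are nonnegative. The centralized objective is at least $1+\sum_i(\theta-\frac34+z_i/4)$, with equality at $z=0$. So $z=0$ is its only minimizer and $H^*=1$. Since $\phi'=-1/4$, Lemma 1 gives $R=T/2$. ∎

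## Appendix B. Proof of Theorem 2

*Overview of the proof:* Lemma 2 holds for any independent strategies. We then combine it with the equilibrium condition.

We use the following result [Boucheron et al., 2013, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables. Suppose that, for each $i$, some function $Z^{(i)}$ of all variables but the $i$th satisfies $0\le Z-Z^{(i)}\le1$, and that $\sum_i(Z-Z^{(i)})\le Z$. Then $\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le(e^s-s-1)\mathbb EZ$ for all real $s$. Taking $s=-1$ gives
$$\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}.\tag{1}$$

Fix a feasible reference profile $d^\circ$, and scale the game so that its peak is one. Total demand is then at most $T$. Let $\tau_i$ be the CP period when agent $i$ alone switches to $d_i^\circ$, and put $\kappa_i=\mathbb E[d^\circ_{i,\tau_i}]\le1$. For a threshold $h\ge0$, define
$$I_i=\mathbb 1\{\|d_i\|_\infty>h\},\qquad Z_h=\Big\|\sum_i(1-I_i)d_i\Big\|_\infty,\qquad \Gamma_h=\mathbb EZ_h+\sum_i\kappa_i\,\mathbb EI_i.$$

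**Lemma 2.** *Choice of threshold.* For independent strategies,
$$\Gamma_0\le1+4T\,\mathbb E\frac1{\max\{H,1\}},\qquad \Gamma:=\inf_{h\ge0}\Gamma_h\le6n.\tag{2}$$

*Proof.* Since $Z_0=0$, we have $\Gamma_0\le\sum_i\kappa_i\le N$.

Fix a realization. At most one agent has $d_{i,\tau}>H/2$. When any other agent switches, period $\tau$ keeps demand at least $H/2$, and no period gains more than one. Hence $\tau_i$ lies in $Q=\{t:S_t+1\ge H/2\}$. Because $\sum_t(S_t+1)\le2T$ and $|Q|\le T$, we have $|Q|\le4T/\max\{H,1\}$. Moreover,
$$\sum_id^\circ_{i,\tau_i}\le1+\sum_{t\in Q}\sum_id^\circ_{i,t}\le1+|Q|.$$
Taking expectations proves the first inequality in (2).

Next fix $h\ge1$ with $q=\Pr(H\le h)>0$. On the event $H\le h$, every $I_i$ is zero and $Z_h\le h$. Independence gives $q\le\prod_i(1-\mathbb EI_i)$, so $\sum_i\mathbb EI_i\le\ln(1/q)$.

Put $Z=Z_h/h$, and obtain $Z^{(i)}$ by deleting agent $i$'s term. Then $Z-Z^{(i)}$ is nonnegative and at most that term's entry in a fixed period attaining $Z$. These entries are at most one and sum to $Z$. Thus (1) applies and gives $q/e\le e^{-\mathbb EZ/2}$. It follows that
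$$\Gamma\le\Gamma_h\le2h\big(1+\ln\tfrac1q\big)+\ln\tfrac1q\le3h\big(1+\ln\tfrac1q\big).$$
Therefore $\Pr(H\le h)\le e^{1-\Gamma/(3h)}$ for every $h\ge1$. If $\Gamma>0$, then
$$\mathbb E\frac1{\max\{H,1\}}=\int_0^1\Pr(H\le1/s)\,ds\le\int_0^\infty\min\{1,e^{1-\Gamma s/3}\}\,ds=\frac6\Gamma.$$
Hence $\Gamma\le\Gamma_0\le1+24T/\Gamma$, which gives $\Gamma\le1+\sqrt{24T}\le6\sqrt T$. Together with $\Gamma\le N$, this proves (2). ∎

*Proof of Theorem 2.* At an NE, almost every realized $d_i$ is a best response, so
$$\mathbb E[d_{i,\tau}\mid d_i]+c_i(d_i)\le\kappa_i+c_i(d_i^\circ).$$
Multiply by $I_i$, take expectations and sum over $i$. Since $\sum_iI_id_{i,\tau}\ge H-Z_h$,
$$\mathbb EH\le\Gamma_h+\mathbb E\sum_iI_i\big(c_i(d_i^\circ)-c_i(d_i)\big).\tag{3}$$
If $d^\circ$ is the baseline, the last term is nonpositive, and Lemma 2 gives the first claim.

For a quadratic game take $d^\circ=d^*$, so that $H^*=1$. Let $\lambda$ be as in Proposition 1, and write $\|x\|_i^2=x^\top A_ix$. First-order optimality of $d_i^*$ gives, for all $d\in\mathcal D_i$,
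$$\Delta_i(d):=\lambda\cdot(d-d_i^*)+c_i(d)-c_i(d_i^*)\ge\|d-d_i^*\|_i^2.$$
Setting $d=X_i$ and summing yields $2\sum_ic_i(d_i^*)\le\beta-1$. Also $\sum_iI_i\,\lambda\cdot(d_i-d_i^*)\le H$, so (3) implies
$$\mathbb E\sum_iI_i\|d_i-d_i^*\|_i^2\le\mathbb E\sum_iI_i\Delta_i(d_i)\le\Gamma_h.$$
By convexity, $c_i(d_i^*)-c_i(d_i)\le2\sqrt{c_i(d_i^*)}\,\|d_i-d_i^*\|_i$. Substituting into (3) and applying Cauchy–Schwarz,
$$R\le\Gamma_h+\sqrt{2(\beta-1)\Gamma_h}\qquad\text{for every }h\ge0.\tag{4}$$
Lemma 2 and $\beta\le T$ complete the proof. ∎

## Appendix C. Proof of Theorem 3

*Overview of the proof:* We define a family of games and find their centralized peak (Lemma 3). We then show that an NE exists (Lemma 4) and that every NE has a large peak (Lemma 5).

Take integers $M\ge20$ and $k\ge M^2$, a number $0<\epsilon\le1/M$, and $T\ge\max\{k^2,k/\epsilon^2\}$. Put $B=(2+\epsilon)k/\epsilon^2$, $\mathrm a=k+1$ and $\mathrm b=k+2$. The agents and their demands are as follows.

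| Agent | Strategy | Period $t\le k$ | Period $\mathrm a$ | Period $\mathrm b$ | Penalty |
|---|---|---|---|---|---|
| Small, $i=1,\dots,k$ | $(v_i,w_i)\in[0,1]^2$ | $1$ if $t=i$, else $v_i$ | $w_i$ | $0$ | $\epsilon v_i^2+\frac18(1-w_i)^2$ |
| Large | $y\in[0,B]$ | $0$ | $y$ | $(1+\epsilon)y$ | $\frac{\epsilon^2}{4k}(B-y)^2$ |
| Inflexible | none | $M-1$ | $\epsilon M$ | $0$ | $0$ |

The baselines are $(v_i,w_i)=(0,1)$ and $y=B$. Each small agent has total demand $k+1$, and the large agent has total demand $(2+\epsilon)B$. They spread whatever remains evenly over the periods after $\mathrm b$, where the inflexible agent has no demand.

These later periods number at least $T/2$ and receive at most $k^2+5k/\epsilon^2\le6T$ in total. Each thus has demand at most $12<M$ and never attains the peak.

Write
$$V=\sum_iv_i,\qquad W=\sum_iw_i,\qquad C=M+V-\min_iv_i,\qquad D=\epsilon M+W.$$
For $t\le k$ we have $S_t=M+V-v_t$. The largest of these values is $C$, and it is first attained at the first index minimizing $v_i$. Also $S_{\mathrm a}=D+y$ and $S_{\mathrm b}=(1+\epsilon)y$.

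**Lemma 3.** *Centralized peak.* $H^*=(1+\epsilon)M$ and $\beta\le k/\epsilon^2$.

*Proof.* Take $v_i=w_i=0$ and $y=M$. The peak $(1+\epsilon)M$ is attained at both $\mathrm a$ and $\mathrm b$. Set $\lambda_{\mathrm b}=\frac12-\frac{\epsilon M}{2k}$ and $\lambda_{\mathrm a}=1-\lambda_{\mathrm b}$. The large agent's first-order condition in Proposition 1 is $1+\epsilon\lambda_{\mathrm b}=\epsilon^2(B-M)/(2k)$, which holds. The small agents' conditions hold because $\lambda_{\mathrm a}\ge1/4$. Finally, $H_0=(1+\epsilon)B$, so $\beta=B/M\le k/\epsilon^2$. ∎

**Lemma 4.** *Existence.* The game has an NE.

*Proof.* We apply Reny [1999, Proposition 5.1 and Corollary 5.2] to the $k+1$ flexible agents. For compact metric strategy sets and bounded Borel costs, these results give a mixed NE under two conditions:

- (i) The sum of the costs is lower semicontinuous.
- (ii) For every mixed profile $\mu$, agent $i$ and $\zeta>0$, some strategy of agent $i$ has expected cost at most $\mathbb E_\mu J_i+\zeta$ against all profiles in a weak neighborhood of $\mu_{-i}$.

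The sum of the costs equals $H$ plus the penalties minus the inflexible agent's bill. The inflexible demand is nonincreasing in time, so this bill is the largest inflexible demand among the periods attaining $H$. The bill is therefore upper semicontinuous, which proves (i).

For (ii), let $\bar J_i\ge J_i$ be agent $i$'s cost when ties are broken against it. This function is upper semicontinuous. Given $d_i$, define $d_i^\eta$ by replacing $(v_i,w_i)$ with $(1-\eta)(v_i,w_i)+\eta(1,1)$, or $y$ with $(1-\eta)y$. We claim that for every $d_{-i}$,
$$\limsup_{\eta\downarrow0}\bar J_i(d_i^\eta,d_{-i})\le J_i(d_i,d_{-i}).\tag{5}$$

For small $\eta$, no new period attains the peak. Consider a period $t$ that originally attains it and has $d_{i,t}>d_{i,\tau}$. Then $\tau<t\le\mathrm b$. For the large agent, $S_s$ changes by $-\eta d_{i,s}$ in each period $s\le\mathrm b$. For a small agent, $t\ne\mathrm b$ because $d_{i,\mathrm b}=0$, and $S_s$ changes by $\eta(1-d_{i,s})$ in each period $s\le\mathrm a$. In both cases $S_t$ falls strictly below $S_\tau$, which proves (5).

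Now choose a pure $d_i$ that costs at most $\mathbb E_\mu J_i$ against $\mu_{-i}$. By (5) and the reverse Fatou lemma, some $\eta$ gives $\mathbb E_{\mu_{-i}}\bar J_i(d_i^\eta,\cdot)<\mathbb E_\mu J_i+\zeta$. The left side is upper semicontinuous in $\mu_{-i}$, so (ii) follows. ∎

**Lemma 5.** *Peak at every NE.* There is an integer $M\ge20$ such that, for all admissible $k,\epsilon,T$, every NE satisfies $\mathbb EH\ge k/(M\epsilon)$.

*Proof.* Otherwise, choose a game and an NE violating the bound for each $M$. Let $M\to\infty$, passing to subsequences when needed. Then $\epsilon\to0$ and $M/k\to0$. Since $H\ge y$, we also have
$$\epsilon\,\mathbb Ey/k\to0.\tag{6}$$

Put $m=M+\mathbb EV+\mathbb EW$, so that $M\le m\le3k$. Each of $V$ and $W$ is a sum of independent variables in $[0,1]$, so each has variance at most $m$. We may therefore assume that
$$C/m\to\gamma,\qquad D/m\to\omega,\qquad W/m\to\omega\qquad\text{in }L^2,$$
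for constants $\gamma,\omega\ge0$ with $\gamma+\omega=1$. In particular,
$$\Pr(C>2m-1)\to0,\qquad \mathbb E\big[C\,\mathbb 1\{C>2m\}\big]=o(m).\tag{7}$$

*Step 1: the large agent's best responses.* For fixed $y$, let $p_0$, $p_{\mathrm a}$ and $p_{\mathrm b}$ be the probabilities of $\tau\le k$, $\tau=\mathrm a$ and $\tau=\mathrm b$. These events require $y\le C-D$, $\epsilon y\le D$ and $\epsilon y>D$, respectively. Relative to $y=0$, the large agent saves
$$G(y)=\Big(1+\frac\epsilon2\Big)yp_0+\frac{\epsilon y}2(p_{\mathrm a}-p_{\mathrm b})-\frac{(\epsilon y)^2}{4k}.\tag{8}$$
Since $yp_0\le\mathbb EC$ and $\epsilon yp_{\mathrm a}\le\mathbb ED$, its equilibrium saving $\max_yG(y)$ is $O(m)$. We may assume $\max_yG(y)/m\to g\ge0$.

If $0<s<\gamma-\omega$, the choice $y=sm$ has $p_0\to1$, so $G(y)/m\to s$. If $0<s<\omega$, then eventually $sm\le k$. The choice $y=sm/\epsilon\le B$ then has $p_{\mathrm b}\to0$ and $G(y)\ge\frac{sm}2(1-2p_{\mathrm b})-\frac{sm}4$. Consequently,
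$$g\ge\max\{\gamma-\omega,\ \omega/4\}\ge1/9.\tag{9}$$

Call $y$ *high* if $y>2m$, and *low* otherwise. The following estimates are uniform over best responses of each kind.

For high $y$, (7) gives $yp_0=o(m)$ and $p_0=o(1)$. By (8), a high best response has $\epsilon y(p_{\mathrm a}-p_{\mathrm b})\ge(2g-o(1))m$. Recall that $\epsilon yp_{\mathrm a}\le\mathbb ED$. So if high best responses occur along the sequence, they satisfy
$$\epsilon y\ge(2g-o(1))m,\qquad p_{\mathrm a}\ge\tfrac12-o(1),\qquad\text{and}\qquad\omega\ge2g>0.\tag{10}$$

For a low best response, (8) gives $yp_0\ge(g-o(1))m$, so $p_0\ge g/2-o(1)$. Since $p_0\le\Pr(C-D\ge y)$, convergence of $(C-D)/m$ forces $y\le(\gamma-\omega+o(1))m$. By (9), $\gamma-\omega\le g$. So if low best responses occur along the sequence, they satisfy
$$p_0\ge1-o(1),\qquad\text{and}\qquad\gamma-\omega=g>0.\tag{11}$$

We may assume that the equilibrium probability of a high action tends to a limit $p$.

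*Step 2: $p<1$.* Suppose $p=1$. By (10), the small agents' expected bills total at least
$$\mathbb E[W\mathbb 1\{\tau=\mathrm a\}]\ge(\omega/2-o(1))m.$$
Let each small agent separately deviate from $(v_i,w_i)$ to $(v_i,0)$. Its penalty rises by at most $w_i/4$. It is now billed only if the CP period is among the first $k$. That requires $C\ge y$, and the period is then the first minimizer of $v$, whichever agent deviates. The new bills therefore total at most $C\mathbb 1\{C\ge y\}$. By independence and (7), the expectation of this quantity is at most
$$\mathbb EC\cdot\Pr(y\text{ is low})+\mathbb E[C\mathbb 1\{C>2m\}]=o(m).$$
The NE conditions give $\omega/2\le\omega/4$, contradicting $\omega>0$ in (10).

*Step 3: $\mathbb EV/k\to1$.* Suppose instead that $\mathbb EV\le(1-2\eta)k$ along a subsequence, with $0<\eta\le1/2$ fixed. Let $\mathcal E$ be the union of three events:

- $y$ is low and $\tau>k$;
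- $C>2m-1$;
- fewer than two small agents have $v_j<1-\eta$.

Their probabilities tend to zero by (11), (7) and Chebyshev's inequality for $V$, respectively.

Set $\delta=\eta/3$ and $\xi=\inf\{s:\sum_i\Pr(v_i\le s)\ge\delta\}$. Then
$$\sum_i\Pr(v_i<\xi)\le\delta\le\sum_i\Pr(v_i\le\xi),$$
and eventually $\xi\le1-\eta$. For an index $j$, let $F_i=\{v_i\le\xi\}$ if $i<j$ and $F_i=\{v_i<\xi\}$ if $i>j$. Let $F_j$ be the event that $v_j<\xi$, or that $v_j=\xi$ and a private coin lands heads. Choose $j$ and the coin's bias so that $\sum_i\Pr(F_i)=\delta$.

The events $F_i$ are independent of one another and of $y$. If $F_i$ is the only one to occur, then $i$ is the first minimizer of $v$. The number $\nu$ that occur has $\mathbb E\nu=\delta$ and $\mathbb E[\nu(\nu-1)]\le\delta^2$. Hence
$$\mathbb E[\nu\mathbb 1\{\nu\ge2\}]\le\delta^2,\qquad\Pr(\nu=1)\ge\delta-\delta^2,\qquad\mathbb E[\nu\mathbb 1_{\mathcal E}]\to0,$$
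where the last statement follows from Cauchy–Schwarz.

Let each small agent $i$ separately deviate by raising $v_i$ to $1-\eta$ on $F_i$. This leaves $S_i$, $S_{\mathrm a}$ and $S_{\mathrm b}$ unchanged, and raises the other $S_t$ with $t\le k$ by at most one. On $F_i$, the agent's penalty rises by at most $\epsilon$ and its bill by at most one. Outside $\mathcal E$ we can say more:

- If $y$ is high, the first $k$ periods stay at or below $2m<y$. The bill does not change.
- If $y$ is low and only $F_i$ occurs, then originally $\tau=i$ and the bill is one. After the deviation the CP period is still among the first $k$. It is no longer $i$, because another agent has a value of $v$ below $1-\eta$. The bill falls by $\eta$.

The expected cost changes thus sum to at most
$$(1-p)\big(-\eta(\delta-\delta^2)+\delta^2\big)+o(1)=-(1-p)\delta^2(2-3\delta)+o(1).$$
By Step 2 this is eventually negative, contradicting the NE conditions.

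*Step 4: $p>0$.* Suppose $p=0$. By (11), $\Pr(\tau\le k)\to1$. By Step 3, the small agents' expected bills then total at least $\mathbb E[V\mathbb 1\{\tau\le k\}]=k-o(k)$. Each of them can secure cost at most one by keeping its baseline. Their expected penalties therefore total $o(k)$, and Cauchy–Schwarz gives $\mathbb EW=k-o(k)$. Since $M=o(k)$, we obtain $\gamma=\omega=1/2$, contradicting (11).

Finally, Step 3 gives $m\ge(1-o(1))k$. Step 4 and (10) then yield $\liminf\epsilon\,\mathbb Ey/k\ge2gp>0$, which contradicts (6). ∎

*Proof of Theorem 3.* Fix $M$ from Lemma 5. There is always a game with $\beta=1$ and a unique NE for which $R\ge n/3$. If $n\le3$, take a single inflexible agent. Otherwise use Theorem 1(1), noting that $\rho(N,T)\ge\lfloor n\rfloor>n/3$.

If $\beta_0\le M^2n$, then $n+\sqrt{n\beta_0}\le(M+1)n$, and this game suffices. Assume from now on that $\beta_0>M^2n$, so that $n+\sqrt{n\beta_0}\le2\sqrt{n\beta_0}$.

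If $n\le M^2+2$, apply Theorem 1(2) with $\beta=\beta_0/2$. This gives
$$R\ge\sqrt{\beta_0/2}\ge\sqrt{n\beta_0}\big/\sqrt{2(M^2+2)}.$$

If $n>M^2+2$, take $k=\lfloor n\rfloor-2\ge n/2$ and $\epsilon=\sqrt{k/\beta_0}$. These parameters are admissible, and the game has $k+2\le N$ agents. By Lemmas 3–5, it has $\beta\le\beta_0$, it has an NE, and every NE satisfies
$$R\ge\frac{k}{2M^2\epsilon}=\frac{\sqrt{k\beta_0}}{2M^2}\ge\frac{\sqrt{n\beta_0}}{3M^2}.\qquad∎$$

## Appendix D. Proof of Theorem 4

*Proof of part 1.* Scale the game so that $H^*=1$, and assume $R\ge1$. At a pure NE, (2) gives $\Gamma_0\le1+4T/R\le5T/R$. By (4),
$$R\le\frac{5T}{R}+\sqrt{\frac{10T^2}{R}}.$$
One of the two terms is at least $R/2$, so $R^2\le10T$ or $R^3\le40T^2$. In either case $R\le4T^{2/3}$.

For the example, note that $k\ge4$ and $10k^3\le T$. Agent $i$ has total demand $T/k$ and chooses $(y,u)\in[0,k]\times[0,8k^2]$, with baseline $(0,8k^2)$. Its demand on the first $k$ periods and its penalty are
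$$y\mathbf 1+(1-y/k)e_i+ue_1,\qquad c(y,u)=\frac{\big(8k^2-u-(4-1/k)y\big)^2}{64k^2}.$$
These demands total between $1$ and $10k^2\le T/k$. The remainder is spread evenly over the later periods, so $\tau\le k$ as in Appendix A.

If everyone plays $(0,0)$, system demand is identically one. Take $\lambda_1=1/4$ and $\lambda_t=3/(4(k-1))\le1/4$ for $2\le t\le k$. The gradient of $\lambda\cdot d_i+c$ at $(0,0)$ is $\big((\frac14-\lambda_i)/k,\,0\big)$, which is nonnegative. Proposition 1 gives $H^*=1$.

Now let everyone play $(k,0)$, which gives peak $k^2$. The other agents are flat on the first $k$ periods, so a deviating agent $i$ is billed
$$\max_{t\le k}d_{i,t}\ge\tfrac14d_{i,1}+\tfrac34d_{i,i}\ge y+\tfrac u4+\tfrac34(1-y/k),$$
with equality at $(k,0)$. Add $c(y,u)$ to the right side, and let $\sigma=1-\frac{4k-1}{8k^2}\in[1-\frac1{2k},1]$. At $(k,0)$, the resulting convex function has partial derivatives
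$$\partial_y=1-\tfrac3{4k}-\sigma\big(1-\tfrac1{4k}\big)\le0,\qquad\partial_u=\tfrac14(1-\sigma)\ge0.$$
It is therefore minimized at that corner, and the profile is an NE. ∎

*Proof of part 2.* Let $d$ be a pure NE, and let $P$ be the set of periods attaining its peak. Suppose agent $i$ moves slightly toward the constant profile with the same total. The CP period then becomes a period of $P$ minimizing $d_{i,t}$. The NE condition gives $d_{i,\tau}\le d_{i,t}$ for all $t\in P$. Both sides sum to $H$ over the agents, so each $d_i$ has a constant value $h_i$ on $P$.

Small deviations keep the CP period in $P$. Hence $d_i$ is a local, and so a global, minimizer of the convex function $\max_{t\in P}d_t+c_i(d)$. There are thus a probability vector $\lambda^i$ supported on $P$ and a number $\mu$ with
$$\partial_tc_i(d_i)+\lambda^i_t\ge\mu,\qquad\text{with equality if }d_{i,t}>0.$$
Likewise, Proposition 1 gives a number $\mu^*$ with
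$$\partial_tc_i(d_i^*)+\lambda_t\ge\mu^*,\qquad\text{with equality if }d^*_{i,t}>0.$$
By separability, $\partial_tc_i$ is a strictly increasing function of coordinate $t$ alone.

Suppose $h_i>\max_{t\in P}d^*_{i,t}$. Since totals agree, some $s\notin P$ has $d_{i,s}<d^*_{i,s}$, and so
$$\mu\le\partial_sc_i(d_i)<\partial_sc_i(d_i^*)\le\mu^*.$$
For each $t\in P$ it follows that
$$\lambda^i_t=\mu-\partial_tc_i(d_i)<\mu^*-\partial_tc_i(d_i^*)\le\lambda_t.$$
Summing over $P$ gives $1<1$, which is impossible. Therefore
$$H=\sum_ih_i\le\sum_i\max_{t\in P}d^*_{i,t}\le\min\{N,|P|\}\,H^*.$$
Conservation of demand gives $|P|H\le TH^*$. Together these inequalities give $R\le\rho(N,T)$.

For tightness when $\rho(N,T)=1$, take one agent with a flat baseline. Otherwise choose $k$ attaining $\rho(N,T)$, so that $2\le k<T$. Give each of $k$ agents baseline one in the first $k$ periods and zero afterward. Agent $i$ has penalty weight $\Lambda$ in period $i$ and $1/\Lambda$ elsewhere. We let $\Lambda\to\infty$ with $k$ and $T$ fixed. Define $\delta$ by
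$$2\delta\Big(\Lambda+\frac{k-1}{\Lambda}+\frac{k^2}{\Lambda(T-k)}\Big)=1.$$

Let each agent consume $1-\delta$ in each of the first $k$ periods and $k\delta/(T-k)$ in each later period. The optimality conditions above hold with $\mu=2k\delta/(\Lambda(T-k))$ and $\lambda^i_t=\mu+2\delta(A_i)_{tt}$ for $t\le k$. So this strategy minimizes $\max_{t\le k}d_t+c_i(d)$, and its value is at most one. No deviation that leaves $\tau\le k$ is therefore profitable.

A deviation that makes a later period the CP period requires
$$k-d_{i,i}+O(\delta)\ge(k-1)(1-\delta)+d_{i,i},$$
that is, $d_{i,i}\le\frac12+O(\delta)$. For large $\Lambda$ its penalty exceeds one. The profile is thus an NE, and its peak tends to $k$.

Finally, put $h=\max\{1,k^2/T\}$. A central operator can leave agent $i$ at one in period $i$, assign it $(h-1)/(k-1)$ in each other period up to $k$, and spread the rest evenly over the later periods. This gives peak $h$ and total penalty $O(1/\Lambda)$. Hence $H^*\le h+O(1/\Lambda)$, and $\liminf R\ge k/h=\rho(N,T)$. ∎
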